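# SHARP CONVERGENCE RATES OF PARALLEL PROJECTION METHOD FOR SPARSE AND LOW-RANK MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yamagishi and Yamada showed that the parallel projection method (PPM), applied to the matrices with at most $a$ nonzero entries and the matrices of rank at most $r$, converges from every initial point. In this paper, we determine how slow this convergence can be, in the worst case over $a$ and the initial point. For $n\times n$ matrices with $n\ge r+2$, the distance to the limit after $k$ steps has worst-case order $k^{-1/2}$ in rank one and $k^{-1/4}$ in rank two. In every fixed rank $r\ge3$, the worst-case exponent is $2^{-\Theta(n)}$, and exponentially small exponents occur on open sets of initial points. Moreover, we determine how far PPM can move a unit-norm matrix lying at distance $\delta$ from the solution set. The worst-case displacement is $\delta^{1/2}$, $\delta^{1/3}$ and $\delta^{2^{-\Theta(n)}}$ in the same three cases.

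**Index Terms**— Parallel projection method, sparse and low-rank matrix, convergence rate, Łojasiewicz inequality

## 1. INTRODUCTION

Matrices that are both sparse and of low rank arise in covariance estimation and related tasks [3]. Equip $\mathbb R^{m\times n}$ with the Frobenius norm $\|\cdot\|$. For $1\le a<mn$ and $1\le r<\min\{m,n\}$, let

$$S_1:=\{X\mid \|X\|_{\ell_0}\le a\},\qquad S_2:=\{X\mid \operatorname{rank}X\le r\}.$$

We consider the feasibility problem

$$\text{find } X\in\mathcal Z:=S_1\cap S_2. \tag{1}$$

Both metric projections are explicit: one keeps $a$ largest entries in absolute value, and the other truncates a singular value decomposition (SVD).

> **PPM for (1).** Fix $X^{(0)}$ and weights $w_1,w_2>0$ with $w_1+w_2=1$. For $k=0,1,\dots$:
>
> Step 1. Choose $Y_i^{(k)}\in P_{S_i}(X^{(k)})$ for $i=1,2$.
>
> Step 2. Set $X^{(k+1)}=w_1Y_1^{(k)}+w_2Y_2^{(k)}$.

Both sets are semi-algebraic cones, so they satisfy the special feasibility condition of Yamagishi and Yamada. Consequently, every PPM sequence converges to some $X^{(\infty)}\in\mathcal Z$ [1, Corollary 1]. Those authors also report two empirical observations. The limit tends to be near $X^{(0)}$, as in Cimmino's theorem for hyperplanes [2]. On the companion nonnegative low-rank problem, convergence looks linear. We ask what can be guaranteed for (1) in these two respects.

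Existing analyses do not answer this. Linear convergence is known near transversal intersections [4, 5] and for sparse affine feasibility [6]. Closeness of the limit of alternating projections to a nearest solution has been studied under local regularity assumptions [7, 8]. For general semi-algebraic sets, the Łojasiewicz inequality gives convergence with an unspecified exponent [9, 10, 11], and the general bound on such exponents deteriorates exponentially with the dimension [12]. Exact rates are known for certain convex pairs [13]. Sharp Łojasiewicz exponents were recently obtained for matrix factorization and sensing [14, 15], but they do not cover the arbitrary zero patterns that $P_{S_1}$ selects.

In this paper, we show that the answer is governed by the rank. The table lists the worst-case orders for $n\times n$ matrices, with $n\ge r+2$, $\|X^{(0)}\|=1$ and $\delta=\operatorname{dist}(X^{(0)},\mathcal Z)$.

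| rank | distance to the limit | larger distance to $S_1,S_2$ | displacement from $X^{(0)}$ |
|---|---|---|---|
| $r=1$ | $k^{-1/2}$ | $k^{-1}$ | $\delta^{1/2}$ |
| $r=2$ | $k^{-1/4}$ | $k^{-3/4}$ | $\delta^{1/3}$ |
| fixed $r\ge3$, $n\to\infty$ | $k^{-2^{-\Theta(n)}}$ | $k^{-1/2-2^{-\Theta(n)}}$ | $\delta^{2^{-\Theta(n)}}$ |

In ranks one and two, the constants are polynomial in the size. From rank three on, the slow rates persist on open sets of initial points. All results hold for arbitrary weights.

## 2. PRELIMINARIES

We write $u\asymp v$ if $cv\le u\le Cv$ for positive constants $c,C$. Put

$$\rho(X)^2:=\sum_i w_i\operatorname{dist}(X,S_i)^2,\qquad \rho_k:=\rho(X^{(k)}),\qquad \Delta_k:=X^{(k+1)}-X^{(k)}.$$

For PPM on any closed sets,

$$\rho_{k+1}^2\le\sum_iw_i\|X^{(k+1)}-Y_i^{(k)}\|^2=\rho_k^2-\|\Delta_k\|^2. \tag{2}$$

For cones, PPM is positively homogeneous and $\|X^{(k)}\|$ is nonincreasing. For a set $E$ of matrix positions, $Q$ denotes the orthogonal projection that keeps the entries in $E$ and deletes the others.

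The following lemma is the standard Łojasiewicz argument [9].

**Lemma 1.** *Let $d\ge2$. Suppose that (2) holds at step $k$, together with*

$$\rho_k^{2-1/d}\le\Lambda\|\Delta_k\|. \tag{3}$$

*Then $\|\Delta_k\|\le2d\Lambda(\rho_k^{1/d}-\rho_{k+1}^{1/d})$. If (2) and (3) hold at every step, the sequence converges and*

$$\rho_k\le(2\Lambda^2/k)^{d/(2d-2)},\qquad \|X^{(k)}-X^{(\infty)}\|\le2d\Lambda\rho_k^{1/d}. \tag{4}$$

*Proof.* The sequence is constant once $\rho_k=0$. Otherwise, concavity of $s^{1/(2d)}$ gives

$$\rho_k^{1/d}-\rho_{k+1}^{1/d}\ge\frac{\rho_k^{1/d-2}\|\Delta_k\|^2}{2d}\ge\frac{\|\Delta_k\|}{2d\Lambda}.$$

Likewise, convexity of $s^{-(1-1/d)}$ gives $\rho_{k+1}^{-2+2/d}-\rho_k^{-2+2/d}\ge1/(2\Lambda^2)$. Summing these inequalities proves (4). ∎

## 3. WORST-CASE BEHAVIOR OF PPM

### 3.1. Upper Bounds

For $\|X^{(0)}\|=1$ and $k\ge1$, consider the estimates

$$\|X^{(k)}-X^{(\infty)}\|\le Ck^{-\frac1{2d-2}},\qquad \rho_k\le Ck^{-\frac d{2d-2}}, \tag{5}$$

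$$\|X^{(\infty)}-X^{(0)}\|\le C\operatorname{dist}(X^{(0)},\mathcal Z)^{1/d}. \tag{6}$$

**Theorem 1** (Ranks one and two). *Let $r\in\{1,2\}$. For all $m,n,a$, every PPM sequence with $\|X^{(0)}\|=1$ satisfies (5) and (6) with*

$$d=r+1,\qquad C=324(m+n)^6/(w_1w_2)^2.$$

**Theorem 2** (Arbitrary rank). *For every $r$, every PPM sequence with $\|X^{(0)}\|=1$ satisfies (5) and (6) with $d=9^{r(m+n)}$ and a constant $C$ depending only on $m,n,r,w_1,w_2$.*

### 3.2. Lower Bounds

We say that a sequence *attains (5)* if both inequalities hold with $\asymp$ as $k\to\infty$. We say that *(6) is attained* if it holds with $\asymp$ along a sequence of unit-norm initial points whose distances to $\mathcal Z$ are positive and tend to zero.

**Theorem 3** (Sharpness of Theorem 1). *Let $r\ge1$, $d=r+1$ and $m,n\ge r+1$. For some $a$, there is a PPM sequence that attains (5). If $m\ge r+2$, then (6) is attained for some $a$.*

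**Theorem 4** (Rank three and higher). *Let $r\ge3$, let $d\ge2$ be any integer, and let $m,n\ge r+8\log_2d$. For some $a$, there is a nonempty open set of initial points from which the PPM sequence is unique, converges to a matrix of rank $r$, and attains (5). If $m,n\ge3(r+8\log_2d)$, then (6) is attained for some $a$.*

**Remark 1** (Idea behind the proofs). A zero entry of $UV^\top$ is an orthogonality relation between two vectors in $\mathbb R^r$. In the plane, these relations are linear equations between angles, which limits their degeneracy. In $\mathbb R^3$, they are incidences of points and lines, and such incidences can multiply numbers. This is von Staudt's construction, the basis of Mnëv's universality theorem [16, 17]. Repeated squaring, a familiar source of large exponents [18], then produces a zero of multiplicity $d$ in size $O(\log d)$. Two further points must be checked: PPM follows this degenerate direction, and it does not escape by changing the support.

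## 4. ON THE GRADIENT INEQUALITY

For a nonempty set $E$ of positions, define

$$F(U,V):=\tfrac12\|Q(UV^\top)\|^2=\tfrac12\sum_{(i,j)\in E}\langle u_i,v_j\rangle^2,$$

where $u_i,v_j\in\mathbb R^r$ are the rows of $U,V$. Let $N:=m+n$.

**Lemma 2.** *On the set where all $u_i,v_j$ have norm at most one,*

$$F^{1-1/(2d)}\le\Gamma\|\nabla F\| \tag{7}$$

*holds for every $E$ in each of the following cases:*

1. *$r\in\{1,2\}$, $d=r+1$ and $\Gamma=2N^3$;*
2. *$r$ is arbitrary, $d=9^{rN}$ and $\Gamma=\Gamma(m,n,r)\ge1$.*

*Proof.* Assume $F>0$. Regard $E$ as a bipartite graph on $N$ vertices, so that $|E|\le N^2/4$. Let $F_e$ be the term of $F$ belonging to the edge $e$, and let $z_\alpha$ be the vector at the vertex $\alpha$. Scaling $z_\alpha$ shows that

$$\|\nabla F\|\ge2F_e/|z_\alpha|\qquad\text{if }e\ni\alpha\text{ and }z_\alpha\neq0. \tag{8}$$

*Rank one.* Some edge has $F_e\ge F/|E|$. Its smaller endpoint satisfies $|z_\alpha|\le(2F_e)^{1/4}$. Hence (8) gives $\|\nabla F\|\ge(F/|E|)^{3/4}$, which suffices.

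*Rank two.* Discard the vertices with $z_\alpha=0$, and rotate all $v_j$ by a right angle. Then, for $e=(\alpha,\beta)$,

$$F_e=\tfrac12|z_\alpha|^2|z_\beta|^2\sin^2\delta_e,$$

where $\delta_e\in[-\pi/2,\pi/2]$ represents $\arg z_\alpha-\arg z_\beta$ modulo $\pi$. Set $\varepsilon:=(F/|E|)^{1/6}/N\le1/N$. Call $e$ *short* if $|\delta_e|\le\varepsilon$ and *long* otherwise. Let $F_{\rm long}$ be the contribution of the long edges to $F$.

Suppose first that $F_{\rm long}>F/(10N)$. Some long edge then has $F_e\ge F/(10N|E|)$. Since $|\sin\delta_e|\ge\varepsilon/2$, its smaller endpoint satisfies $|z_\alpha|^4\le8F_e/\varepsilon^2$. By (8),

$$\|\nabla F\|\ge F_e^{3/4}\varepsilon^{1/2}\ge\frac{F^{5/6}}{10^{3/4}N^{5/4}|E|^{5/6}}\ge\frac{F^{5/6}}{2N^3}.$$

Suppose next that $F_{\rm long}\le F/(10N)$. Around a simple cycle of short edges, the signed sum of the $\delta_e$ is a multiple of $\pi$ and has modulus at most $N\varepsilon\le1$. It is therefore zero. Hence there are numbers $\psi_\alpha$ with $|\psi_\alpha|\le N\varepsilon$ and $\psi_\alpha-\psi_\beta=\delta_e$ on every short edge.

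Rotate each $z_\alpha$ with angular velocity $\psi_\alpha$. This motion has speed at most $N^{3/2}\varepsilon$. It changes $F_e$ at the rate $2F_e(\psi_\alpha-\psi_\beta)\cot\delta_e$, read as zero if $\delta_e=0$. On a short edge this rate is at least $F_e$, because $2\delta\cot\delta\ge1$ for $0<|\delta|\le1$. On a long edge its modulus is at most $4NF_e$. The total rate is thus at least $F-(4N+1)F_{\rm long}\ge F/2$, and

$$\|\nabla F\|\ge\frac{F}{2N^{3/2}\varepsilon}\ge\frac{F^{5/6}}{2\sqrt N}.$$

*Arbitrary rank.* D'Acunto and Kurdyka [12] proved the following. If a polynomial $p$ of degree $D\ge2$ in $\nu$ variables has a critical zero, then $\|\nabla p\|\ge c|p|^{1-1/R}$ near that zero, with $R=D(3D-3)^{\nu-1}$. For $F$, this gives $R=4\cdot9^{rN-1}\le2d$. By Euler's identity, $\nabla F\ne0$ wherever $F>0$. Compactness and the finiteness of the number of sets $E$ now give (7). ∎

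**Proof of Theorems 1 and 2.** Fix a step, omit the index $k$, and write $B:=Y_2$. Let $E$ be the set of deleted positions, so that $X-Y_1=QX$.

Since $\|X\|\le1$, the SVD gives $B=UV^\top$ with $U,V$ of operator norm at most one. The remainder $R:=X-B$ satisfies $RV=0$ and $R^\top U=0$. The update reads

$$-\Delta=w_1QX+w_2R=w_1QB+\mathcal LR,\qquad \mathcal L:=w_2I+w_1Q.$$

Because $\mathcal L^{-1}Q=Q$, we obtain $w_1QB=-R-\mathcal L^{-1}\Delta$, where $\|\mathcal L^{-1}\|\le1/w_2$. The term $R$ drops out of $\nabla F=((QB)V,(QB)^\top U)$, and hence

$$\|\nabla F\|\le\sqrt2\,\|\Delta\|/(w_1w_2).$$

Furthermore, $Y_1-B=-QB-(I-Q)\Delta/w_2$, so that

$$\rho^2=\|\Delta\|^2+w_1w_2\|Y_1-B\|^2\le\|\Delta\|^2/w_2+F.$$

Raise this to the power $1-1/(2d)$, and use $\|\Delta\|\le\rho\le1$ and (7). This yields (3) with $\Lambda=3\Gamma/(w_1w_2)$.

Lemma 1 now gives (5). It also gives (6), because $\rho_0\le\operatorname{dist}(X^{(0)},\mathcal Z)$. For $d\le3$, all resulting constants are at most $9\Lambda^2$, which is the constant in Theorem 1. ∎

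## 5. ON DEGENERATE INTERSECTIONS

### 5.1. Slow Sequences

Let $X^*$ have rank $r$ and vanish on $E$, and put $a:=mn-|E|$. Near $X^*$, the set $S_2$ is an analytic manifold $\mathcal M$, and $P_{S_2}$ is single-valued and analytic. We assume the following near $X^*$, for some integer $d\ge2$.

- **(H1)** For some $E_0\subset E$, the entries in $E_0$ have independent differentials on $\mathcal M$. Let $\mathcal N\subset\mathcal M$ be the submanifold on which they vanish.
- **(H2)** There are analytic functions $t=(t_1,\dots,t_q)$ on $\mathcal N$, vanishing at $X^*$ and with independent differentials, such that $\|QB\|\asymp|\mu(t)|$ for $B\in\mathcal N$. Here either $q=1$ and $\mu=t_1^d$, or $q=d$ and $\mu=t_1\cdots t_d$.
- **(H3)** For $B\in\mathcal N$ and $e\notin E$, we have $|B_e|\ge c\min_i|t_i|^{d-1}$.

Put $\tau_k:=k^{-1/(2d-2)}$.

**Proposition 1.** *Under (H1)–(H3), there is a PPM sequence that attains (5), converges to a matrix of rank $r$, and has unique projections, with $P_{S_1}$ deleting $E$ at every step. There are also $B^{(k)}\in\mathcal N$ such that*

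$$\|X^{(k)}-B^{(k)}\|+\|QX^{(k)}\|\le C\tau_k^d,\qquad |t_i(B^{(k)})|\asymp\tau_k\quad(1\le i\le q). \tag{9}$$

*If $q=1$, the initial points of such sequences contain a nonempty open set.*

*Proof.* We first freeze the support and iterate

$$X^+:=X-\nabla f(X),\qquad f(X):=\tfrac12w_1\|QX\|^2+\tfrac12w_2\operatorname{dist}(X,\mathcal M)^2.$$

This is PPM for $\ker Q$ and $S_2$, so (2) holds with $\rho^2=2f$. Below, $o(1)$ refers to $X\to X^*$, and the neighborhood $W$ of $X^*$ is shrunk as needed.

*Step 1: normal form.* We use a Lyapunov–Schmidt reduction; compare the ravines of [19]. Let $\mathcal T$ be the tangent space of $\mathcal N$ at $X^*$. Write $X=X^*+\zeta+\eta$ with $\zeta\in\mathcal T$ and $\eta\perp\mathcal T$. Let $B(\zeta)$ be the point of $\mathcal N$ with tangential coordinate $\zeta$, and regard $t$ as a function of $\zeta$.

By (H1), $\|X-B(\zeta)\|\asymp\operatorname{dist}(X,\mathcal N)\le C\sqrt f$. Since $\sqrt f$ is Lipschitz, (H2) gives

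$$f\asymp\|X-B(\zeta)\|^2+\mu(t)^2. \tag{10}$$

As $d\ge2$, the Hessian $H$ of $f$ at $X^*$ has kernel $\mathcal T$. It is a convex combination of two orthogonal projections. Hence its restriction $H_\perp$ to $\mathcal T^\perp$ satisfies $\lambda:=\|I-H_\perp\|<1$.

By the implicit function theorem, $f(\zeta,\cdot)$ has an analytic local minimizer $\sigma(\zeta)$ with $D\sigma(0)=0$. Set $g(\zeta):=f(\zeta,\sigma(\zeta))$ and $y:=\eta-\sigma(\zeta)$. Then

$$f-g\asymp\|y\|^2,\qquad \nabla_\eta f=(H_\perp+o(1))y,\qquad \nabla_\zeta f=\nabla g+o(1)\|y\|. \tag{11}$$

By (10), $g\asymp\mu(t)^2$. Complete $t$ to analytic coordinates $(t,\xi)$ on $\mathcal T$. The Taylor series of $g$ is divisible by $\mu^2$, so $g=h\mu^2$ with $h$ analytic and positive. It follows that

$$c\,g^{1-1/(2d)}\le\|\nabla g\|\le C|t|^{2d-1}. \tag{12}$$

For the left inequality, differentiate in the variable $t_i$ of smallest modulus, and use $|t_i|^{2d}\le\mu^2$.

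*Step 2: convergence.* By (11) and (12), $f^{1-1/(2d)}\le C\|\nabla f\|$ on $W$. This is (3). The one-step estimate of Lemma 1 bounds the length traveled in $W$ by $Cf(X^{(0)})^{1/(2d)}$. Hence all sequences starting in a smaller neighborhood $W_0$ remain in $W$.

By (4), they converge uniformly. The limit therefore depends continuously on $X^{(0)}\in W_0$. It lies in $\mathcal N$ and satisfies $\mu(t)=0$.

*Step 3: a speed limit.* Consider the open set $\mathcal C:=\{X\in W\mid\|y\|<|t|^{2d-1}\}$. For $X\in\mathcal C$, (11) and (12) give

$$|t^+-t|\le C|t|^{2d-1},\qquad \|y^+\|\le(\lambda+o(1))|t|^{2d-1}.$$

The second estimate uses $y^+=y-\nabla_\eta f-(\sigma(\zeta^+)-\sigma(\zeta))$ and $D\sigma=o(1)$. Since $|t^+|=(1+o(1))|t|$, sequences starting in $\mathcal C\cap W_0$ remain in $\mathcal C$. Along them, $|t|^{-(2d-2)}$ increases by at most a constant per step. Thus $|t^{(k)}|\ge c\tau_k$.

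If moreover $t^{(\infty)}=0$, then (4) gives

$$c\tau_k\le|t^{(k)}|\le C\|X^{(k)}-X^{(\infty)}\|\le C'\rho_k^{1/d}\le C''\tau_k.$$

All these quantities are therefore comparable. Since $\|y\|=o(|t|^d)$ in $\mathcal C$, we get $|\mu(t^{(k)})|\asymp\tau_k^d$, and so every $|t_i^{(k)}|\asymp\tau_k$. Together with (10), this proves (9) for $B^{(k)}:=B(\zeta^{(k)})$.

*Step 4: arranging $t^{(\infty)}=0$.* For $q=1$, this holds for every initial point in $\mathcal C\cap W_0$. For $q=d$, consider a small simplex

$$\Sigma:=\Big\{y=0,\ \xi=0,\ t_i\ge0,\ \sum_it_i=\varepsilon\Big\}\subset\mathcal C\cap W_0.$$

Let $K_i\subset\Sigma$ consist of the initial points with $t_i^{(\infty)}=0$. By Step 2, these sets are closed and cover $\Sigma$. The facet $\{t_i=0\}$ consists of fixed points, so it lies in $K_i$.

The sets $K_i$ have a common point. Otherwise, the normalized vector $(\operatorname{dist}(\cdot,K_i))_i$ would map $\Sigma$ continuously into its boundary and each facet into itself. On the boundary, this map would be homotopic to the identity, contradicting Brouwer's theorem.

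*Step 5: the support does not change.* In $\mathcal C$, we have $\|QX\|+\|X-B(\zeta)\|\le C|t|^d$. If $q=1$, then (H3) shows that, throughout $\mathcal C$, every entry outside $E$ is strictly larger in modulus than every entry in $E$. If $q=d$, the same holds for large $k$ by (9), and we discard the earlier terms. In both cases, the frozen iteration is the unique PPM sequence for (1). ∎

### 5.2. Two Examples

**Example 1** (Triangular matrices). Let $m=n=d=r+1$. Let $E$ be the set of positions below the diagonal. Let $X^*$ have ones above the diagonal and zeros elsewhere.

The cofactor of the corner $e_0:=(d,1)$ is $\pm1$ at $X^*$. Hence $\mathcal M=\{\det=0\}$ locally, and the entries other than $e_0$ are coordinates on $\mathcal M$. This gives (H1) with $E_0=E\setminus\{e_0\}$.

Let $t_1,\dots,t_d$ be the diagonal entries. On $\mathcal N$,

$$0=\det B=t_1\cdots t_d+B_{e_0}\cdot(\text{cofactor of }e_0),$$

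which gives (H2). Each entry outside $E$ is either close to one or equal to some $t_i$, so (H3) holds.

**Example 2** (Points and lines). First let $r=3$, and let $d\ge2$ be arbitrary. Rows represent points of the projective plane and columns represent lines. The entries are the inner products of their homogeneous coordinates, with the affine point $(x,y)$ written as $(x,y,1)$.

Start with the four points

$$O=(0,0,1),\quad P_x=(1,0,0),\quad P_y=(0,1,0),\quad P_1=(1,1,1).$$

Add the diagonal through $O,P_1$ and the line $x=1$ through $P_1,P_y$. Write $D_\alpha:=(\alpha,\alpha,1)$, and add a point $D_t$ required only to lie on the diagonal. Given $D_\alpha$ and $D_\beta$, the following steps construct $D_{\alpha\beta}$.

| new object | required to be incident with |
|---|---|
| line $x=\alpha$ | $D_\alpha$, $P_y$ |
| line $y=\beta$ | $D_\beta$, $P_x$ |
| point $(1,\beta)$ | $x=1$, $y=\beta$ |
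| line $y=\beta x$ | $O$, $(1,\beta)$ |
| point $(\alpha,\alpha\beta)$ | $x=\alpha$, $y=\beta x$ |
| line $y=\alpha\beta$ | $(\alpha,\alpha\beta)$, $P_x$ |
| point $D_{\alpha\beta}$ | $y=\alpha\beta$, the diagonal |

In each line of the table, the two objects on the right are distinct even when $\alpha=\beta=0$.

Binary exponentiation reaches $t^d$ with $s\le2\log_2d$ multiplications. We obtain a polynomial matrix $G(t)$ with $5+3s$ rows and $2+4s$ columns. Repeating a step adds a single row or column, so every larger size is also available. The matrix $X^*:=G(0)$ has rank three, since the points include a basis, as do the lines $x=0$, $x=1$ and $y=x$.

Let $E_0$ consist of the required incidences, and let

$$E:=\{e\mid t^d\text{ divides the polynomial }G_e(t)\}\supset E_0.$$

Each new vector is subject to at most two incidence equations, whose coefficient vectors are independent. The Jacobian of these equations with respect to $(U,V)$ is thus block triangular with surjective diagonal blocks. As these equations are the pullbacks of the entries in $E_0$ under $(U,V)\mapsto UV^\top$, (H1) follows.

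Now take $B\in\mathcal N$ and a factorization of $B$ close to the given factorization of $X^*$. After a change of basis close to the identity, the first four points are multiples of $O,P_x,P_y,P_1$. The fifth is then a multiple of some $D_t$, and the incidences determine every later vector up to scale. Hence $B$ is obtained from $G(t)$ by multiplying its rows and columns by factors close to one.

Let $L$ and $L'$ denote the columns for the lines $x=1$ and $x=t$. The parameter is recovered analytically as

$$t=\frac{B_{O,L'}\,B_{P_x,L}}{B_{O,L}\,B_{P_x,L'}}.$$

Its differential is nonzero along the curve $G(t)\subset\mathcal N$. The entry for $O$ and the line $y=t^d$ equals $\pm t^d$ in $G(t)$, so (H2) holds with $q=1$. Every entry of $G(t)$ outside $E$ has order less than $d$ at zero, so (H3) holds.

For $r>3$, take

$$X^*=\begin{pmatrix}G(0)&X^*_{12}\\0&X^*_{22}\end{pmatrix},$$

where $X^*_{12}$ consists of ones and $X^*_{22}$ is an invertible matrix of size $r-3$ without zero entries. Add the lower left block to both $E_0$ and $E$.

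Replacing $X_{11}$ by the Schur complement $X_{11}-X_{12}X_{22}^{-1}X_{21}$ identifies $\mathcal M$ locally with the product of the rank-three manifold and the three other blocks. On $\{X_{21}=0\}$, the Schur complement is $X_{11}$ itself. Hence (H1)–(H3) carry over. Without repeated steps, the size is

$$m_1\times n_1=(r+2+3s)\times(r-1+4s),\qquad m_1,n_1\le r+8\log_2d.$$

### 5.3. Proof of Theorems 3 and 4

The assertions about (5) follow from Proposition 1 and Examples 1 and 2. In Theorem 3, larger sizes are obtained by appending zero rows and columns, which does not affect the sequence.

It remains to attain (6). We do so by spending part of the sparsity budget on very small copies of one row.

Take the sequence from Proposition 1. Select a row whose entries outside $E$ are all $\asymp\tau_k^\kappa$ in modulus, for some $\kappa<d$. Let $b\ge1$ be the number of these entries, and choose $\ell$ with $\ell b\ge|E\setminus E_0|$.

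- In Example 1, take the last row, with $\kappa=1$ and $b=\ell=1$.
- In Example 2 without repeated steps, take the row $P_1$, with $\kappa=0$, $b=n_1-2$ and $\ell=2m_1$.

For small $\omega\ge0$, let $J_\omega$ replace the selected row $x$ by $(1-\ell\omega^2)^{1/2}x$ and append $\ell$ rows equal to $\omega x$. Extend $E$ to the new rows by copying the pattern of the selected row. Consider problem (1) in the enlarged size, with sparsity level $a':=a+\ell b$ and solution set $\mathcal Z'$.

The map $J_\omega$ is left multiplication by a matrix with orthonormal columns. It therefore commutes with SVD truncation. It also commutes with the deletion of $E$.

Set $\omega_j:=A\tau_j^{d-\kappa}$, where $A$ is a large constant. For large $j$ and all $k\ge j$, the new entries of $J_{\omega_j}X^{(k)}$ outside $E$ have modulus at least

$$cA\tau_j^{d-\kappa}\tau_k^\kappa\ge cA\tau_k^d.$$

The old entries outside $E$ have modulus at least $c\tau_k^{d-1}$. By (9), all of them dominate the entries in $E$. Hence $(J_{\omega_j}X^{(k)})_{k\ge j}$ is a PPM sequence for the enlarged problem. The distance from its initial point to its limit is $\|X^{(j)}-X^{(\infty)}\|\asymp\tau_j$.

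On the other hand, $J_0B^{(j)}$ has rank $r$ and at most $a+|E\setminus E_0|\le a'$ nonzero entries. It therefore belongs to $\mathcal Z'$, and

$$\operatorname{dist}(J_{\omega_j}X^{(j)},\mathcal Z')\le C\omega_j\tau_j^\kappa+\|X^{(j)}-B^{(j)}\|\le C'\tau_j^d.$$

This distance is also at least $\rho_j\asymp\tau_j^d$. The norms of the initial points tend to $\|X^{(\infty)}\|>0$, so after normalization (6) is attained.

The sizes used are $(r+2)\times(r+1)$ and $3m_1\times n_1$. Appending zero rows and columns gives all larger sizes. ∎

## 6. APPLICATION OF THEOREMS 1–4

Let $\alpha(r,n)$ be the supremum of the exponents $\alpha$ such that, for every $a$, every PPM sequence for (1) in size $n\times n$ satisfies $\|X^{(k)}-X^{(\infty)}\|=O(k^{-\alpha})$.

**Corollary 1.** *We have $\alpha(1,n)=1/2$ for $n\ge2$ and $\alpha(2,n)=1/4$ for $n\ge3$. For $r\ge3$ and $n\ge r+8$,*

$$\frac1{2\cdot9^{2rn}}\le\alpha(r,n)\le\frac1{2\lfloor2^{(n-r)/8}\rfloor-2}.$$

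This follows by substituting the values of $d$ in Theorems 1–4. The other entries of the table in Sect. 1 follow in the same way. By Theorem 3, in no rank is PPM a constant-factor approximation of the projection onto $\mathcal Z$, even for almost feasible initial points.

Our examples also identify the best rate that the special feasibility condition of [1] can provide. That condition asks for a point $z\in\bigcap_iS_i$ such that $\langle x-y,z-y\rangle\le0$ for all $i$, all $x$ and all $y\in P_{S_i}(x)$.

**Corollary 2.** *For any finite family of closed sets satisfying this condition, PPM has $\rho_k=o(k^{-1/2})$. No exponent larger than $1/2$ is valid for all such families, or even for all instances of (1) with $r=3$.*

*Proof.* The condition and convexity of the squared norm give

$$\|X^{(k+1)}-z\|^2\le\|X^{(k)}-z\|^2-\rho_k^2,$$

as in [1, Theorem 1]. Thus $(\rho_k^2)$ is summable. It is nonincreasing by (2), so $k\rho_k^2\to0$. Theorem 4 gives sequences with $\rho_k\asymp k^{-1/2-1/(2d-2)}$ for every $d\ge2$. ∎

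**Remark 2.** These are worst-case results, and they concern problem (1) only, not the nonnegative problem used in the experiments of [1]. For the instances in Theorem 4, any initial distribution with an everywhere positive density produces the slow rate with positive probability, although we do not estimate that probability. In ranks one and two, our slow sequences start from specially chosen points. Whether almost every initial point gives linear convergence in those ranks remains open.
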